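\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\xhdr}[1]{\vspace{2mm}\noindent\textbf{#1.}}
\newcommand{\eps}{\varepsilon}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Qcal}{\mathcal{Q}}
\newcommand{\qb}{\mathbf{q}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\rmax}{r_{\max}}
\newcommand{\Sens}{\mathrm{Sens}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\maj}{\mathrm{maj}}

\title{Human Attention Span Determines\\the Worst-Case Stability of Action Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recent decision support system lets a human choose, at each step of a sequential task, only among the actions that an AI agent values within $\eps$ of the best. Since this threshold is blurred by noise of scale $\sigma$, the discounted reward is Lipschitz in $\eps$, with a constant independent of the number of actions $m$.
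How smooth can such a system be made, and does its smoothness extend to changes in the AI agent itself?
We settle both questions up to universal constants, in the worst case over humans and over environments with bounded rewards and effective horizon $T$. We consider all memoryless policies that keep every action within $\eps$ of the best and, with probability at least $2/3$, discard all actions that are $\eps+\sigma\le 1$ or more below it.
The optimal Lipschitz constant in $\eps$ is $\Theta(T^{3/2}/\sigma)$, against $\Theta(T^2/\sigma)$ for the existing system.
In the agent's scaled valuations, the existing system has constant $\Theta(mT^2/\sigma)$, while the optimum is $\Theta(\sqrt{k}\log(2m/k)\,T^{3/2}/\sigma)$ for humans who inspect at most $k$ available actions before choosing.
Our main result characterizes which constants a single policy can achieve simultaneously for $k=1,\dots,m$. It implies that every policy is a factor $\Omega(\log\log m)$ from optimal for some $k$, and that this factor is tight.
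\end{abstract}

\section{Introduction}

An AI model can help a human by deciding which options are on the table and leaving the final choice to them. This approach was developed for classification~\citep{s23,s24}, and \citet{source} have carried it over to sequential decisions. Their system offers the human the actions whose valuation, according to a pre-trained agent, is within a noisy threshold $\eps$ of the highest one. They prove that the resulting reward is Lipschitz in $\eps$, with a constant that does not involve the number of actions, and they evaluate the system on $16{,}000$ games played by humans.

Such an evaluation is expensive, and it concerns one fixed agent. In practice, agents are retrained, fine-tuned and compressed. For the measurements to remain valid afterwards, the reward has to be smooth in the agent's \emph{valuations} as well as in $\eps$. The same property is needed to tune the agent itself with a Lipschitz bandit algorithm. In this work, we determine how much smoothness of either kind is possible.

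\xhdr{Our contributions}
We study memoryless policies that may blur the threshold in any way within a tolerance $\sigma$, a class that includes the policy of \citet{source}. We classify humans by their \emph{attention span} $k$, the number of available actions they inspect before choosing. Utility maximizers and softmax choosers have $k=1$, and $k=m$ allows any behavior.

Our main result is a lower bound that treats all spans at once. We show that every policy, however it correlates its decisions across actions, implicitly divides its tolerance among about $\log_2 m$ scales, and that this one division bounds its sensitivity from below for every $k$. Then, we show that every division is matched by a simple policy. Together, these results describe all achievable combinations of Lipschitz constants through a single inequality, up to a universal factor.

Table~\ref{tab} lists the consequences for each span separately. For humans with span one, the dependence on $m$ can be reduced from linear to logarithmic, but it cannot be removed. In addition, no policy attains the optimal order for all spans: a designer who does not know the span must lose a factor $\Theta(\log\log m)$.

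\begin{table}[t]
\centering
\begin{tabular}{lcccc}
\toprule
 & In $\eps$ & \multicolumn{3}{c}{In the scaled valuations}\\
\cmidrule(lr){3-5}
 & any span & span $1$ & span $k$ & span $m$\\
\midrule
Policy of \citet{source} & $T^2$ & $mT^2$ & $mT^2$ & $mT^2$\\
Best policy with tolerance $\sigma$ & $T^{3/2}$ & $T^{3/2}\log m$ & $T^{3/2}\sqrt{k}\log\frac{2m}{k}$ & $T^{3/2}\sqrt m$\\
\bottomrule
\end{tabular}
\caption{\textbf{Worst-case Lipschitz constants of the discounted reward.} Entries are in units of $\rmax/\sigma$ and are tight up to universal factors. Here, $T=1/(1-\gamma)$, $m\ge 8$ and, in the last three columns, $\eps+\sigma\le1$. The upper bound in the top left entry is due to \citet{source}.}
\label{tab}
\end{table}

\xhdr{Further related work}
Our results connect to set-valued decision support, smooth selection and differential privacy.

In set-valued decision support, \citet{fard} and \citet{tang} construct action sets that are near-optimal whichever member is chosen, and \citet{soloff} construct label sets that continue to overlap when the scores are perturbed. Neither guarantee controls the distribution of the human's choice.

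In smooth selection, the closest work is by \citet{epasto}. They show that a randomized rule selecting \emph{one} of $m$ options within $\sigma$ of the best has optimal $(\ell_\infty,\ell_1)$-Lipschitz constant $\Theta(\log m/\sigma)$. For $\eps=0$ and policies that never exceed their tolerance, this already implies a one-step lower bound of order $\log m$ in our setting. More recently, \citet{goldberg} have studied smooth lotteries for selecting several candidates. In these works the designer makes the final selection, whereas here an unknown human does.

In differential privacy, fingerprinting arguments give lower bounds of order $\sqrt m$ for releasing $m$ statistics~\citep{bun} and $\sqrt k\log(m/k)$ for selecting $k$ of them~\citep{su}. The form of our single-span rates is therefore familiar, and we borrow the idea of correlating an output with random signs. However, those bounds concern a mechanism built for one given $k$. To our knowledge, the trade-off across spans and its proof through the order statistics of the action set are new. Our upper bound charges mainly for positive answers, as the sparse vector technique does~\citep{dwork}, and it flips one coin per option, as permute-and-flip does~\citep{mckenna}. Shaping the tails of bounded noise is the theme of \citet{dagan}, whose impossibility result is restricted to i.i.d.\ noise. Finally, bounds of order $T^{3/2}$ via score functions are known for policy gradients~\citep{yuan}, and the squared sine density we use is the classical minimizer of Fisher information on an interval~\citep{bickel}.

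\section{Action Sets Under a Changing AI Agent}
\label{sec:model}

In this section, we recall the model of \citet{source}, define the policies and humans that we study, and compute the sensitivity of the existing policy. Throughout, there are $m\ge8$ actions, $\sigma\in(0,1]$, $\gamma\in(0,1)$, $T=1/(1-\gamma)$, and all maps are measurable.

At each step $t\ge1$, the environment is in a state $Z_t$, of which the system sees a representation $S_t=f_S(Z_t)$. An AI agent $q$ maps it to a vector of min-max scaled valuations $q(S_t)\in\Qcal$, where $\Qcal$ is the set of vectors in $[0,1]^m$ with maximum $1$ and minimum $0$. The \emph{gap} of an action $a$ under a vector $\qb$ is $\Delta(a)=\max_{a'}\qb(a')-\qb(a)$. Given a level of agency $\eps\in[0,1]$, the action set, the human's action and the next state are
\[
\Ccal_t=\pi_\Ccal(q(S_t),W_t;\eps),\qquad A_t=\pi_H(Z_t,\Ccal_t,B_t)\in\Ccal_t,\qquad Z_{t+1}=f_Z(Z_t,A_t,U_t).
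\]
The decision support policy $\pi_\Ccal$ is memoryless: the noise variables $W_t$, which may take values in any space, are i.i.d.\ and independent of $Z_1$ and of the sequences $(B_t)$ and $(U_t)$. The reward is $R_t=f_R(Z_t,A_t,Z_{t+1})\in[-\rmax,\rmax]$, and the expected payoff is
\[
p(q,\eps)=\EE\Big[\sum_{t\ge1}\gamma^{t-1}R_t\Big].
\]

A policy that ignores the agent is perfectly smooth, so smoothness is only meaningful together with a requirement to follow the threshold. We say that $\pi_\Ccal$ has \emph{tolerance} $\sigma$ if, for all $\qb\in\Qcal$ and $\eps\in[0,1]$, the set $\pi_\Ccal(\qb,W;\eps)$
\begin{enumerate}
\item[(T1)] always contains every action with $\Delta(a)\le\eps$, and
\item[(T2)] with probability at least $2/3$, contains no action with $\Delta(a)\ge\eps+\sigma$.
\end{enumerate}
The tolerance is \emph{strict} if (T2) holds with probability one. The \emph{half-normal policy} of \citet{source} offers the set $\{a:\Delta(a)\le\eps+W\}$, where $W$ is the absolute value of an $\mathcal N(0,\sigma^2)$ variable. It has tolerance $\sigma$, because $\PP[W<\sigma]>0.68$.

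Next, we say that a human has \emph{span} $k\in\{1,\dots,m\}$ if, for every state $z$ and noise value $b$, the choice $\pi_H(z,\Ccal,b)$ from a nonempty set $\Ccal$ can be computed as follows. The human asks questions of the form ``is $a$ in $\Ccal$?'' in an adaptive order, receives at most $k$ positive answers, and takes an action for which the answer was positive. Negative answers are unlimited, since skipping an unavailable action requires no deliberation.

A human with span one takes the first available action in a possibly random, state-dependent preference order. This is the random utility model~\citep{block}. It includes softmax choice~\citep{luce}, and hence both kinds of simulated humans in \citet{source}. A larger span lets the choice depend on which alternatives were seen, and every human has span $m$.

Given $\pi_\Ccal$ and $\eps$, we define the \emph{sensitivity} and the associated Lipschitz constant as
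\[
\Sens_k(\eta)=\sup|p(q,\eps)-p(q',\eps)|\qquad\text{and}\qquad L_k=\sup_{\eta>0}\frac{\Sens_k(\eta)}{\eta},
\]
where the first supremum is over all environments, all humans with span $k$, and all agents with $\|q(s)-q'(s)\|_\infty\le\eta$ for every $s$. Similarly, we write $L_{\mathrm{ag}}$ for the smallest Lipschitz constant of $\eps\mapsto p(q,\eps)$ that is valid for all environments, humans and agents. For the half-normal policy, these quantities are as follows.\footnote{All proofs are in Appendix~\ref{app}.}

\begin{proposition}\label{prop:hn}
For the half-normal policy, $L_{\mathrm{ag}}=2\sqrt{2/\pi}\,\rmax T^2/\sigma$. Moreover, for any $\eps\in[0,1-\sigma]$, any span $k$ and any $\eta>0$,
\[
\frac17\,\rmax T\min\Big\{1,\frac{mT\eta}{\sigma}\Big\}\le\Sens_k(\eta)\le2\,\rmax T\min\Big\{1,\frac{mT\eta}{\sigma}\Big\}.
\]
\end{proposition}

The value of $L_{\mathrm{ag}}$ is exactly the constant in Proposition 2 of \citet{source}, so their bound can only be improved by changing the policy. The second claim shows that their policy can be fragile, even for a human with fixed preferences. With their parameters $\sigma=0.01$ and $\gamma=0.99$, and with $m=100$, changing the valuations by $10^{-6}$ moves the payoff in our example by more than $19\%$ of its range $2\rmax T$. We now ask how much of this fragility is unavoidable.

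\section{A Lower Bound on the Sensitivity of Action Sets}
\label{sec:lower}

Let $J=\lfloor\log_2m\rfloor-3$. An \emph{allocation} is a vector $\wb=(w_0,\dots,w_J)$ of positive numbers that sum to one. Informally, $w_j$ is the share of the tolerance that a policy uses to go from $2^j$ to $2^{j+1}$ available actions, counting from the least valued one. We define
\begin{equation}\label{eq:Lambda}
\Lambda_k(\wb)=\max_{0\le j\le J}\frac{\sqrt{\min\{k,2^j\}}}{w_j}.
\end{equation}

We begin with a single decision. By a \emph{choice rule}, we mean a possibly randomized human policy that ignores the state, and $\TV$ denotes the total variation distance between the laws of two random variables.

\begin{proposition}\label{prop:tv}
For any policy $\pi_\Ccal$ with tolerance $\sigma$ and any $\eps\in[0,1-\sigma]$, there is an allocation $\wb$ with the following property. For every span $k$ and every $\eta>0$, there are $\qb,\qb'\in\Qcal$ with $\|\qb-\qb'\|_\infty\le\eta$ and a choice rule with span $k$ whose choices $A$ from $\pi_\Ccal(\qb,W;\eps)$ and $A'$ from $\pi_\Ccal(\qb',W;\eps)$ satisfy
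\[
\TV(A,A')\ge10^{-6}\min\Big\{1,\frac{\Lambda_k(\wb)\,\eta}{\sigma}\Big\}.
\]
\end{proposition}

The strength of the proposition is that one allocation works for all spans. To find it, we scatter the gaps at random across the tolerance window and measure the distance between the $2^j$-th and the $2^{j+1}$-th available action. These distances telescope, so they add up to $O(\sigma)$.

Where a distance is short, many available actions are nearly tied. Suppose that each valuation has just been nudged up or down at random, and that the human favors actions whose \emph{previous} valuation was low. Among nearly tied actions, this human tends to pick one that was nudged up. A human who collects $k$ such actions and follows their majority amplifies the tendency by $\sqrt k$. The environment can then take a second majority, over time, which leads to our main lower bound.

\begin{proposition}\label{prop:lower}
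There is a universal constant $c>0$ such that the following holds. For any policy with tolerance $\sigma$ and any $\eps\in[0,1-\sigma]$, there is an allocation $\wb$ such that, for every span $k$ and every $\eta>0$,
\[
\Sens_k(\eta)\ge c\,\rmax T\min\Big\{1,\frac{\Lambda_k(\wb)\sqrt T\,\eta}{\sigma}\Big\}.
\]
\end{proposition}

The bound holds for perturbations of every size. In particular, one of size $\sigma/(\Lambda_k(\wb)\sqrt T)$ can move the payoff by a constant fraction of its range. The hard environments have finitely many states and a single representation, so letting the policy depend on $S_t$ would not help.

\section{Decision Support Policies that Attain the Lower Bound}
\label{sec:upper}

In this section, we turn any allocation $\wb$ into a policy $\pi_\wb$. Split $[0,\sigma/2]$, from left to right, into intervals $I_0,\dots,I_J$ of lengths $\sigma w_0/2,\dots,\sigma w_J/2$. Let $\phi:\mathbb R\to[0,\pi/2]$ be the continuous function that vanishes on $(-\infty,0]$, is linear on each $I_j$, equals $\frac\pi2\,2^{(j-J)/2}$ at the right end of $I_j$, and equals $\pi/2$ on $[\sigma/2,\infty)$. At each step, $\pi_\wb$ proceeds in two stages:
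\begin{enumerate}
\item It draws an offset $O$ from the density $f(x)=\frac4\sigma\sin^2(2\pi x/\sigma)$ on $[0,\sigma/2]$.
\item Given $O$, it includes each action $a$ independently with probability
\begin{equation}\label{eq:policy}
\sin^2\phi\big(\eps+O+\sigma/2-\Delta(a)\big).
\end{equation}
\end{enumerate}
The shared offset provides smoothness in $\eps$, as in \citet{source}, and the independent coins provide smoothness in the valuations. The policy uses no information about the human's preferences or the environment.

\begin{proposition}\label{prop:upper}
For any allocation $\wb$, the policy $\pi_\wb$ has strict tolerance $\sigma$. For every $\eps\in[0,1]$, every span $k$ and every $\eta>0$, it satisfies
\[
\Sens_k(\eta)\le54\,\rmax T\min\Big\{1,\frac{\Lambda_k(\wb)\sqrt T\,\eta}{\sigma}\Big\}.
\]
\end{proposition}

Propositions~\ref{prop:lower} and~\ref{prop:upper} differ only in their constants. Thus, at any $\eps\le1-\sigma$, every policy with tolerance $\sigma$ is matched up to a universal factor by some $\pi_\wb$, for all spans and all perturbation sizes at once. Eliminating $\wb$ gives a condition that resembles Kraft's inequality for code lengths.

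\begin{proposition}\label{prop:frontier}
Fix $\eps\in[0,1-\sigma]$ and let $u=\rmax T^{3/2}/\sigma$.
\begin{enumerate}
\item[(i)] The Lipschitz constants of any policy with tolerance $\sigma$ satisfy
\begin{equation}\label{eq:kraft}
\sum_{j=0}^J\ \max_{1\le k\le m}\frac{\sqrt{\min\{k,2^j\}}}{L_k}\le\frac1{c\,u}.
\end{equation}
Conversely, any positive numbers $L_1,\dots,L_m$ for which the left-hand side is at most $1/(54u)$ are upper bounds on the Lipschitz constants of some $\pi_\wb$.
\item[(ii)] For each span $k$, the infimum of $L_k$ over policies with tolerance $\sigma$ is $L_k^*=\Theta\big(u\sqrt k\log(2m/k)\big)$.
\item[(iii)] The infimum of $\max_kL_k/L_k^*$ over policies with tolerance $\sigma$ is $\Theta(\log\log m)$. This order is attained by $\pi_\wb$ with $w_j\propto1/(J+1-j)$.
\end{enumerate}
All implied constants are universal.
\end{proposition}

By averaging allocations, one can serve any fixed number of spans within a constant factor of optimal, for example $k=1$ and $k=m$. The loss in (iii) appears only when many spans compete for the same tolerance, so it cannot be deduced from bounds that treat each span separately.

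Finally, we return to the level of agency, for which there is no such trade-off.

\begin{proposition}\label{prop:agency}
Every policy with tolerance $\sigma$ has $L_{\mathrm{ag}}\ge\rmax T^{3/2}/(45\sigma)$, even if only humans with span one are considered. Every policy $\pi_\wb$ has $L_{\mathrm{ag}}\le4\pi\,\rmax T^{3/2}/\sigma$.
\end{proposition}

Hence, among policies with the same tolerance, the constant of \citet{source} can be improved by a factor of order $\sqrt T$, and by no more.

\section{Discussion and Limitations}

In this section, we discuss the scope of our results and the questions they leave open.

\xhdr{Methodology}
Our lower bounds concern memoryless policies. This restriction matters for Proposition~\ref{prop:agency}: if the offset is drawn once per episode, the same proof gives the constant $4\pi\rmax T/\sigma$. We do not know whether a policy that learns about the human during an episode can escape Eq.~\ref{eq:kraft}. Further, Proposition~\ref{prop:upper} supplies the Lipschitz constant needed to run a bandit algorithm over a Lipschitz family of agents, but our lower bounds concern sensitivity and not regret.

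\xhdr{Evaluation}
All our bounds are worst-case, and they do not imply that the wildfire game of \citet{source} is sensitive to its agent. We have not optimized constants (the proof gives $c=10^{-6}/15$), and $\log\log m$ is small for realistic $m$. Measuring attention spans and comparing the policies in practice would require a human subject study.

\xhdr{Broader Impact}
The sets produced by $\pi_\wb$ do not always respect the agent's ranking: inside the tolerance window, an action may be offered while a slightly better one is withheld. Users may find this harder to interpret, which should be weighed against the gain in stability.

\section{Conclusions}

We have determined, up to universal constants, how smooth the worst-case payoff of a memoryless action set policy can be for a given tolerance. Smoothness in the level of agency need not depend on the number of actions. Smoothness in the agent's valuations must, at a rate set by how many available actions the human inspects, and a single inequality describes which rates can be achieved together.

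\appendix
\section{Proofs}\label{app}

\subsection{Proof of Proposition~\ref{prop:hn}}

For the upper bound on the sensitivity, we run both agents with the same noise. While the two trajectories agree, the action sets can differ only if $W_t$ falls in one of $m$ intervals of length at most $\eta$. The density of $W_t$ is at most $1/\sigma$, so the rewards at step $t$ differ with probability at most $\min\{1,tm\eta/\sigma\}$. The bound follows from $\sum_t\gamma^{t-1}=T$ and $\sum_tt\gamma^{t-1}=T^2$.

For the lower bounds, we use an environment in which some actions are \emph{traps}. The reward is $\rmax$ until a trap is first taken, and $-\rmax$ from that step on. If a trap is taken with probability $\delta$ at each step, independently, the payoff falls short of $\rmax T$ by
\begin{equation}\label{eq:trap}
2\rmax\sum_{t\ge1}\gamma^{t-1}\big(1-(1-\delta)^t\big)=\frac{2\rmax T\,\delta}{1-\gamma+\gamma\delta}\ge\rmax T\min\{1,\delta T\}.
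\end{equation}

Let $N=\lfloor m/2\rfloor-1\ge m/3$. Under $q$, one action has valuation $1$, the two actions $a_i,b_i$ have gap $\eps+i\sigma/N$ for each $i=1,\dots,N$, and the remaining actions have valuation $0$. Under $q'$, the gap of each $b_i$ is reduced by $\eta'=\min\{\eta,\sigma/N\}$. The traps are the $b_i$. The human takes the first available action in the order $a_N,b_N,\dots,a_1,b_1$, followed by the rest.

Under $q$, the human never takes a trap, because $a_i$ is available whenever $b_i$ is. Under $q'$, the human takes $b_i$ whenever $W\in[i\sigma/N-\eta',i\sigma/N)$. The density of $W$ exceeds $0.48/\sigma$ on $[0,\sigma]$, so
\[
\delta\ge0.48\,N\eta'/\sigma\ge0.16\min\{1,m\eta/\sigma\}.
\]
Eq.~\ref{eq:trap} gives the lower bound. For the numerical example in Section~\ref{sec:model}, we have $N=49$ and $\delta\ge0.00235$, and the equality in Eq.~\ref{eq:trap} gives a loss above $0.19\cdot2\rmax T$.

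Proposition 2 of \citet{source} states that $p(q,\cdot)$ is Lipschitz with constant $2\sqrt{2/\pi}\,\rmax T^2/\sigma$. To see that this is attained, let an action $a$ have gap $1/2$, let every other action be a trap, and let the human take $a$ whenever possible. At $\eps=1/2$, no trap is taken. At $\eps=1/2-h$, we have $\delta=\PP[W<h]$, and $\delta/h\to\sqrt{2/\pi}/\sigma$ as $h\to0$. Dividing the equality in Eq.~\ref{eq:trap} by $h$ and letting $h\to0$ completes the proof.

\subsection{Proof of Proposition~\ref{prop:tv}}

We will use two lemmas. For an odd number of signs in $\{-1,1\}$, we write $\maj$ for the sign of their sum.

\begin{lemma}\label{lem:maj}
Let $n$ be odd and let $V_1,\dots,V_n$ be independent signs with means $\beta_i\ge0$. Then
\[
\EE[\maj(V_1,\dots,V_n)]\ge\frac1{3\sqrt n}\sum_{i=1}^n\min\Big\{\beta_i,\frac1{\sqrt n}\Big\}.
\]
\end{lemma}
\begin{proof}
The case $n=1$ is immediate, so let $n\ge3$. The left-hand side is a multilinear function $F(\beta)$ with $F(0)=0$ and $\partial_iF=\PP[\sum_{l\ne i}V_l=0]\ge0$. We may therefore assume that $\beta_l\le n^{-1/2}$ for all $l$. Pairing each balanced sign vector with its negation and using the AM--GM inequality, we get
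\[
\partial_iF\ge\binom{n-1}{(n-1)/2}2^{-(n-1)}\prod_{l\ne i}\sqrt{1-\beta_l^2}\stackrel{(*)}{\ge}\frac{1}{\sqrt{2n}}\cdot\frac1{\sqrt e}\ge\frac1{3\sqrt n},
\]
where $(*)$ uses $\binom{2r}{r}4^{-r}\ge1/(2\sqrt r)$ and $(1-1/n)^{n-1}\ge1/e$. Integrating along the segment from $0$ to $\beta$ gives the claim.
\end{proof}

\begin{lemma}\label{lem:one}
For any policy with tolerance $\sigma$, any $\eps\in[0,1-\sigma]$ and any $\eta>0$, there are two vectors in $\Qcal$ at distance at most $\eta$ and a choice rule with span one whose choices satisfy $\TV(A,A')\ge\frac13\min\{1,\eta/\sigma\}$. The same bound holds for some fixed vector and some two levels of agency at distance at most $\eta$.
\end{lemma}
\begin{proof}
The rule takes a fixed action $a$ whenever it is available. Keep two other actions at valuations $1$ and $0$, and move the gap of $a$ from $\eps$ to $\eps+\sigma$ in $\lceil\sigma/\eta\rceil$ equal steps. By (T1) and (T2), the probability of taking $a$ falls from $1$ to at most $1/3$. Hence, one step changes it by at least $2/(3\lceil\sigma/\eta\rceil)\ge\frac13\min\{1,\eta/\sigma\}$. For the second claim, fix the gap of $a$ at $\sigma$ and move the level of agency from $\sigma$ to $0$.
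\end{proof}

\xhdr{Step 1: Extracting the allocation}
We reserve two actions $a_+,a_-$ with valuation $1$, which are always available by (T1), and one action with valuation $0$. We call the other $M=m-3$ actions \emph{ordinary}, and note that $M/2\ge m/4\ge2^{J+1}$.

We place the ordinary actions on a circle of length $8\sigma$, which we identify with $[0,8\sigma)$. Let $d(x)=\min\{x,8\sigma-x\}$ be the distance to $0$, and let
\[
g(x)=\eps+\min\big\{\sigma,\max\{0,2\sigma-d(x)\}\big\}.
\]
The function $g$ is $1$-Lipschitz on the circle. It equals $\eps+\sigma$ where $d\le\sigma$, and it equals $\eps$ on the half of the circle where $d\ge2\sigma$. For a vector of positions $x$, let $\qb_x$ give valuation $1-g(x_i)$ to the ordinary action $i$. Since $\eps+\sigma\le1$, we have $\qb_x\in\Qcal$.

Let $Y_1,\dots,Y_M$ be independent uniform positions, independent of $W$, and let $\Ccal'=\pi_\Ccal(\qb_Y,W;\eps)$. Let $G$ be the event that $\Ccal'$ contains at least $2^{J+1}$ ordinary actions, and that none of its ordinary actions has $d(Y_i)\le\sigma$. With probability at least $1/2$, at least $M/2$ ordinary actions have gap $\eps$. Applying (T1) and (T2) conditionally on $Y$, we obtain $\PP[G]\ge1/3$.

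On $G$, let $Y_{(1)}<Y_{(2)}<\cdots$ be the positions of the ordinary actions in $\Ccal'$, which are almost surely distinct. For $0\le j\le J$, we define
\[
\ell_j=\EE\big[Y_{(2^{j+1})}-Y_{(2^j)}\,\big|\,G\big]>0\qquad\text{and}\qquad w_j=\frac{\ell_j}{\ell_0+\dots+\ell_J}.
\]
This allocation does not depend on $k$ or $\eta$. The sum of the $\ell_j$ telescopes and is at most $8\sigma$, so $16\sigma w_j\ge2\ell_j$. By Markov's inequality, the event
\[
G_j=G\cap\big\{Y_{(2^{j+1})}-Y_{(2^j)}\le16\sigma w_j\big\}\qquad\text{satisfies}\qquad\PP[G_j]\ge1/6.
\]

\xhdr{Step 2: Choosing the scale}
Now fix $k$ and $\eta$, and let $j$ attain the maximum in Eq.~\ref{eq:Lambda}. Set $n=2^j$ and $\tau=16\sigma w_j$, and let $\kappa$ be the largest odd integer not exceeding $\min\{k,n\}$. Since $\kappa\ge\min\{k,n\}/2$, the quantity $\rho=\tau/\sqrt\kappa$ is at most $23\sigma/\Lambda_k(\wb)$. We may replace $\eta$ by $\min\{\eta,\rho\}$, so it suffices to achieve
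\begin{equation}\label{eq:goal}
\TV(A,A')\ge\frac{10^{-4}}{3}\cdot\frac\eta\rho\qquad\text{for }\eta\le\rho.
\end{equation}
If $\rho\ge10^{-4}\sigma$, this follows from Lemma~\ref{lem:one}. In what follows, we assume that $\eta\le\rho<10^{-4}\sigma$.

\xhdr{Step 3: A random instance}
For each ordinary action $i$, we draw a uniform sign $v_i$ and a uniform group label $\lambda_i\in\{1,\dots,n\}$. We also draw a radius $\xi$ uniformly from $[\sigma/4,3\sigma/4]$. These variables are independent of each other and of $(Y,W)$. The actions $a_+$ and $a_-$ have signs $+1$ and $-1$. Let
\[
X_i=Y_i-\eta v_i\pmod{8\sigma}.
\]
Then $\|\qb_X-\qb_Y\|_\infty\le\eta$. By rotation invariance, $X$ is uniform and, like $Y$, independent of $(v,\lambda,\xi,W)$.

We say that an ordinary action is \emph{flagged} if $d(X_i)<\xi$. Flagged actions will neutralize the outcomes in which the policy exceeds its tolerance. Given $(X,v,\lambda,\xi)$, the choice rule is as follows.
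\begin{enumerate}
\item Go through the flagged actions in a fixed order. If one is available, take it and stop.
\item Otherwise, independently for each group $l=1,\dots,\kappa$, order its unflagged members by sampling without replacement with weights $e^{-X_i/\tau}$, and \emph{nominate} the first available one. If there is none, nominate $a_+$ or $a_-$ by a fair coin.
\item Compute the majority of the $\kappa$ nominees' signs, and take the first nominee with that sign.
\end{enumerate}
The rule needs at most $\kappa\le k$ positive answers, so it has span $k$.\footnote{If a nominated $a_\pm$ is unavailable, which never happens here, the rule takes the first available action it has seen, continuing to search if it has seen none.} In its second stage, each available member of a group is nominated with probability proportional to its weight.

Let $A$ and $A'$ be the choices from $\pi_\Ccal(\qb_X,W;\eps)$ and from $\Ccal'$. Let $\psi(a)$ be the sign of $a$ if $a$ is $a_\pm$ or an unflagged ordinary action, and let $\psi(a)=0$ otherwise. We will compare the means of $\psi(A)$ and $\psi(A')$, averaged over the instance.

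For $A$, condition on $(X,W,\lambda,\xi)$ and on the orders within the groups. This fixes the action set, the flagged actions and the ordinary nominees, while $v$ remains uniform. Negating $v$ and the fair coins negates $\psi(A)$, and thus
\begin{equation}\label{eq:null}
\EE[\psi(A)]=0.
\end{equation}

\xhdr{Step 4: The bias of the nominees}
For $A'$, condition instead on $\mathcal F=(Y,W,\lambda,\xi)$. This fixes $\Ccal'$, and again $v$ remains uniform. Let $D$ be the minimum of $d(Y_i)$ over the ordinary actions in $\Ccal'$, with $D=\infty$ if there are none. We distinguish three cases.

If $D<\xi-\eta$, some available action is flagged whatever $v$ is, and $\psi(A')=0$.

If $|D-\xi|\le\eta$, we only use $\psi(A')\ge-1$. Since $\xi$ is independent of $D$ and has density $2/\sigma$, this case has probability at most $4\eta/\sigma$.

If $D>\xi+\eta$, no available action is flagged whatever $v$ is, and $X_i=Y_i-\eta v_i$ holds without wrapping around for every available ordinary action. Given $v$, the nominees are independent, and the law of each depends only on the signs of the available members of its group. As the groups are disjoint, the nominees' signs are independent given $\mathcal F$. Let $\beta_l$ be the mean sign of the nominee of group $l$, which is $0$ if the group has no available member. Otherwise, let $\alpha_i\propto e^{-Y_i/\tau}$ be normalized to sum to one over the available members, and set $\bar v=\sum_i\alpha_iv_i$ and $\zeta=\tanh(\eta/\tau)$. Since $e^{\eta v_i/\tau}=\cosh(\eta/\tau)(1+\zeta v_i)$, we have
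\[
\beta_l=\EE_v\Big[\frac{\bar v+\zeta}{1+\zeta\bar v}\Big]\stackrel{(*)}{=}\EE_v\Big[\frac{\zeta(1-\bar v^2)}{1-\zeta^2\bar v^2}\Big]\ge\zeta\Big(1-\sum_i\alpha_i^2\Big)\ge\zeta\big(1-\max_i\alpha_i\big)\ge0,
\]
where $(*)$ averages the values at $v$ and $-v$.

We say that a group is \emph{contested} if it has at least two available members and the two smallest of their positions $Y_i$ differ by at most $\tau$. For such a group, $\max_i\alpha_i\le1/(1+e^{-1})<3/4$. Since $\eta/\tau\le1/\sqrt\kappa\le1$, we also have $\zeta\ge\frac34\eta/\tau$, and so $\beta_l\ge\eta/(6\tau)$. Let $N$ be the number of contested groups among the first $\kappa$. In the third case, Lemma~\ref{lem:maj} gives
\begin{equation}\label{eq:bias}
\EE[\psi(A')\mid\mathcal F]\ge\frac{N\eta}{18\,\tau\sqrt\kappa}\ge0.
\end{equation}

\xhdr{Step 5: Counting contested groups}
On $G_j$, we have $D>\sigma\ge\xi+\eta$, so the third case applies. Moreover, a group is contested if it contains none of the available actions of ranks $1,\dots,n-1$ and at least two of those of ranks $n,\dots,2n$. The labels are independent of $(Y,W)$, which determines $G_j$, so this happens with conditional probability
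\[
\Big(1-\frac1n\Big)^{n-1}\Big(1-2\Big(1-\frac1n\Big)^n\Big)\ge\frac1e\Big(1-\frac2e\Big)\ge\frac1{11},
\]
where the first factor is $1$ if $n=1$. Combining the three cases and using Eq.~\ref{eq:bias}, we obtain
\[
\EE[\psi(A')]\ge\frac16\cdot\frac\kappa{11}\cdot\frac{\eta}{18\,\tau\sqrt\kappa}-\frac{4\eta}\sigma=\frac{\eta}{1188\,\rho}-\frac{4\eta}{\sigma}\ge4\cdot10^{-4}\,\frac\eta\rho,
\]
where the last inequality uses $\rho<10^{-4}\sigma$. By Eq.~\ref{eq:null}, there is a realization of $(Y,v,\lambda,\xi)$ under which the means of $\psi(A')$ and $\psi(A)$ differ by at least this amount. That realization fixes $\qb=\qb_X$, $\qb'=\qb_Y$, the choice rule and $\psi$. Since $|\psi|\le1$, it yields $\TV(A,A')\ge2\cdot10^{-4}\eta/\rho$, which proves Eq.~\ref{eq:goal}.

\subsection{Proof of Proposition~\ref{prop:lower}}

The following lemma converts a difference in one choice into a difference in payoff.

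\begin{lemma}\label{lem:amp}
Suppose that the choices of a rule with span $k$ from $\pi_\Ccal(\qb,W;\eps)$ and $\pi_\Ccal(\qb',W;\eps')$ satisfy $\TV(A,A')=\delta$. Then there are a human with span $k$ and a finite environment with a single representation in which the constant agents $q\equiv\qb$ and $q'\equiv\qb'$ satisfy
\[
|p(q,\eps)-p(q',\eps')|\ge\frac{\rmax T}{15}\min\{1,\delta\sqrt T\}.
\]
\end{lemma}
\begin{proof}
Choose a set of actions $E$ with $\PP[A'\in E]-\PP[A\in E]=\delta$, and let $\mu=\PP[A\in E]$. Let $n$ be the largest odd integer not exceeding $T$, so that $n\ge T/3$. The human applies the choice rule at every step with fresh randomness. At each step $t\le n$, the environment draws a sign $V_t$ with conditional mean $\mathbf 1\{A_t\in E\}-\mu$, and its state records $t$ and the running sum of the signs. The reward is $0$ for $t<n$ and $\rmax\maj(V_1,\dots,V_n)$ for $t\ge n$.

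The signs are i.i.d., with mean $0$ under $(q,\eps)$ and mean $\delta$ under $(q',\eps')$. Hence, $p(q,\eps)=0$ and, by Lemma~\ref{lem:maj},
\[
p(q',\eps')\ge\rmax\gamma^{n-1}T\cdot\tfrac13\min\{1,\delta\sqrt n\}.
\]
The claim follows from $\gamma^{n-1}\ge(1-1/T)^{T-1}\ge1/e$ and $3\sqrt3\,e<15$.
\end{proof}

We apply the lemma, with $\eps'=\eps$, to the vectors and the rule given by Proposition~\ref{prop:tv}. Since $T\ge1$, the proposition follows with $c=10^{-6}/15$.

\subsection{Proof of Proposition~\ref{prop:upper}}

The argument of $\phi$ in Eq.~\ref{eq:policy} is at least $\sigma/2$ if $\Delta(a)\le\eps$, and at most $0$ if $\Delta(a)\ge\eps+\sigma$. Hence, $\pi_\wb$ has strict tolerance $\sigma$.

Write $\Lambda=\Lambda_k(\wb)$. We first bound the slope of $\phi$. In the interior of $I_j$, we have $0\le\phi'\le\pi2^{(j-J)/2}/(\sigma w_j)$, and so Eq.~\ref{eq:Lambda} gives
\[
(\phi')^2\le\frac{\pi^2\Lambda^2}{\sigma^2}\max\Big\{2^{-J},\frac{2^{j-J}}{k}\Big\}.
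\]
Here, $2^{-J}\le16/m$, and for $j=0$ this is the larger term. For $j\ge1$, we have $\sin^2\phi\ge(2\phi/\pi)^2\ge2^{j-1-J}$ on $I_j$. Therefore, outside the breakpoints of $\phi$,
\begin{equation}\label{eq:slope}
(\phi')^2\le\frac{\pi^2\Lambda^2}{\sigma^2}\Big(\frac{16}m+\frac2k\sin^2\phi\Big).
\end{equation}

Next, we interpolate between the two agents by setting $q_x=(1-x)q+xq'$ for $x\in[0,1]$. Eq.~\ref{eq:policy} applies to $q_x$ without rescaling, and it gives a nonempty set because some action has gap $0$. In each state, every gap is a piecewise linear function of $x$ whose slope is at most $2\eta$ in absolute value.

Fix $t$, and condition on $Z_1$, on the noise of the human and of the environment, and on all offsets. Only the inclusion coins remain random. We may assume that the human never repeats a question within a step. The first $t$ steps then form a finite binary tree, in which each node $e$ determines the current state and asks about a fresh coin. The answer at $e$ is positive with probability $P_e(x)=\sin^2\theta_e(x)$, where $\theta_e$ is piecewise linear. The reward $R_t$ is a function of the leaf that is reached, and this function does not depend on $x$.

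Let $F(x)$ be the conditional mean of $R_t$ under $q_x$. It is continuous and, outside finitely many points, all $\theta_e$ are differentiable. At such a value $x\in(0,1)$, any leaf of probability zero has derivative zero, so $F'(x)=\EE[R_t\,\Xi]$, where $\Xi$ is the derivative of the log-probability of the leaf. The variable $\Xi$ is a sum of martingale differences, one for each visited node. The term for $e$ has conditional variance $(P_e')^2/(P_e(1-P_e))=4(\theta_e')^2$ if $0<P_e<1$, and it vanishes otherwise. By the chain rule and Eq.~\ref{eq:slope},
\[
\EE[\Xi^2]\le\frac{16\pi^2\Lambda^2\eta^2}{\sigma^2}\,\EE\Big[\sum_{e\text{ visited}}\Big(\frac{16}m+\frac2kP_e\Big)\Big]\stackrel{(*)}{\le}\frac{16\pi^2\Lambda^2\eta^2}{\sigma^2}\cdot18\,t.
\]
In $(*)$, we used that at most $mt$ nodes are visited, and that $\EE[\sum_{e\text{ visited}}P_e]$ is the expected number of positive answers, which is at most $kt$. The Cauchy--Schwarz inequality gives $|F'(x)|\le54\,\rmax\Lambda\eta\sqrt t/\sigma$.

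We integrate over $x$, remove the conditioning, and sum over $t$ using
\begin{equation}\label{eq:sum}
\sum_{t\ge1}\gamma^{t-1}\sqrt t\le\Big(\sum_{t\ge1}\gamma^{t-1}\Big)^{1/2}\Big(\sum_{t\ge1}t\gamma^{t-1}\Big)^{1/2}=T^{3/2}.
\end{equation}
This yields $\Sens_k(\eta)\le54\,\rmax T^{3/2}\Lambda\eta/\sigma$. Together with the trivial bound $\Sens_k(\eta)\le2\rmax T$, it proves the proposition.

\subsection{Proof of Proposition~\ref{prop:frontier}}

Write $s_{kj}=\sqrt{\min\{k,2^j\}}$. By Proposition~\ref{prop:lower} with small $\eta$, every policy with tolerance $\sigma$ has an allocation $\wb$ such that $L_k\ge cu\Lambda_k(\wb)$ for all $k$. By Proposition~\ref{prop:upper}, $\pi_\wb$ has $L_k\le54u\Lambda_k(\wb)$ for all $k$.

For (i), the first of these facts gives $\max_ks_{kj}/L_k\le w_j/(cu)$, and summing over $j$ yields Eq.~\ref{eq:kraft}. Conversely, let $K\le1/(54u)$ be the left-hand side of Eq.~\ref{eq:kraft} for the given numbers, and set $w_j=K^{-1}\max_ks_{kj}/L_k$. Then $\Lambda_k(\wb)\le KL_k$, and thus $54u\Lambda_k(\wb)\le L_k$.

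For (ii), summing $s_{kj}\le w_j\Lambda_k(\wb)$ over $j$ gives $\Lambda_k(\wb)\ge\Lambda_k^*:=\sum_js_{kj}$, with equality if $w_j\propto s_{kj}$. Hence, $L_k^*=\Theta(u\Lambda_k^*)$. Let $i=\min\{\lfloor\log_2k\rfloor,J\}$, so that $2^i\le k<16\cdot2^i$. The terms with $j<i$ add up to $O(\sqrt k)$, and each of the other $J+1-i$ terms lies in $[\sqrt k/4,\sqrt k]$. Therefore,
\begin{equation}\label{eq:star}
\Lambda_k^*=\Theta\big(\sqrt k\,(J+1-i)\big)=\Theta\big(\sqrt k\log(2m/k)\big),
\end{equation}
where the last step holds because $J+1-i$ and $\log_2(2m/k)$ are both at least $1$ and differ by at most $5$.

For (iii), it suffices to estimate the infimum over $\wb$ of $\Gamma(\wb)=\max_k\Lambda_k(\wb)/\Lambda_k^*$. Let $h=\sum_{j=0}^J1/(J+1-j)=\Theta(\log\log m)$. Taking $k=2^j$ in Eq.~\ref{eq:star}, we get
\[
w_j\,\Gamma(\wb)\ge\frac{2^{j/2}}{\Lambda^*_{2^j}}=\Omega\Big(\frac1{J+1-j}\Big),
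\]
and summing over $j$ gives $\Gamma(\wb)=\Omega(h)$. Conversely, let $w_j=1/(h(J+1-j))$. Since $s_{kj}$ is nondecreasing in $j$, we have $(J+1-j)s_{kj}\le\Lambda_k^*$ for all $j$ and $k$, and thus $\Gamma(\wb)\le h$.

\subsection{Proof of Proposition~\ref{prop:agency}}

For the lower bound, we apply the second claim of Lemma~\ref{lem:one} with $\eta=\sigma/\sqrt T$. It gives two levels of agency at distance at most $\eta$ and a rule with span one such that $\TV(A,A')\ge1/(3\sqrt T)$. By Lemma~\ref{lem:amp}, the payoffs differ by at least $\rmax T/45$ in some environment. Dividing by $\eta$ gives the claim.

For the upper bound, note that $\eps$ enters $\pi_\wb$ only through the thresholds $\eps+O_t$, which are i.i.d.\ with density $f(\cdot-\eps)$. The function $\sqrt f$, extended by zero, is absolutely continuous on $\mathbb R$, and its derivative has $L^2$ norm $2\pi/\sigma$. Hence,
\[
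\big\|\sqrt{f(\cdot-\eps)}-\sqrt{f(\cdot-\eps')}\big\|_2\le2\pi|\eps-\eps'|/\sigma.
\]
The squared Hellinger distance is subadditive over products, and any two densities satisfy $\|f_1-f_2\|_1\le2\|\sqrt{f_1}-\sqrt{f_2}\|_2$. Thus, the joint densities of the first $t$ thresholds are at $L^1$ distance at most $4\pi\sqrt t\,|\eps-\eps'|/\sigma$. Given these thresholds, the mean of $R_t$ does not depend on the level of agency and is at most $\rmax$ in absolute value. Summing over $t$ with Eq.~\ref{eq:sum} gives $L_{\mathrm{ag}}\le4\pi\,\rmax T^{3/2}/\sigma$.

\end{document}
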